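# Effective conductivity of voxel media from few observations: exact minimax risk and polylogarithmic probing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic conductor in dimension $d\ge2$ consists of $k$ voxels with arbitrary conductivities in a fixed interval $[m,M]$, and its mean conductivity is known up to $o(1)$. We determine how well its effective tensor can be estimated in relative error when $k\to\infty$ and almost no voxel is observed. For $n$ independent samples with $k^{1-1/j}\ll n\ll k^{1-1/(j+1)}$, the minimax risk converges to $2\operatorname{artanh}(\rho_1\rho^{j-1})$, where $\rho=(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$ and $\rho_1$ is the same ratio formed from the Wiener bounds. The samples may be drawn proportionally to the conductivity or read at uniform locations. The worst case is approached by two-phase media with identical correlation functions through order $j$. For isotropic planar two-phase media the limit is also explicit, and every second step of this staircase disappears. When the observer chooses the voxels, the number of readings needed for a fixed small relative error $\varepsilon$ falls to $(\log k)^{\Theta(\log\log(1/\varepsilon))}$. The upper bound uses a nonadaptive multiscale design, and the lower bound holds for all adaptive randomized procedures.

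**Keywords.** Effective conductivity, homogenization, exact minimax risk, correlation functions, moment problem, query complexity.
**MSC 2020.** Primary 62C20, 62G05, 35B27. Secondary 74Q20, 68Q17, 65C05.

## 1 Introduction

The effective conductivity of a heterogeneous medium depends on the arrangement of its constituents at every scale. Schubr [23] estimates it from $n$ points drawn proportionally to the conductivity, and finds the minimax rate $n^{-\min(1/2,4s/(4s+d))}$ over a Hölder ball of smoothness $s$. In that model the sample eventually resolves the medium, and the estimator corrects a consistent pilot. This article treats the opposite situation. The medium is an arbitrary array of $k$ voxels, and the number of observations is far below $k$, so no consistent pilot exists. We assume no smoothness, stationarity or separation of scales.

**The questions.** The classical description of a partly known composite is a hierarchy of bounds, whose $j$th member uses certain integrals of the correlation functions of order at most $j$ [4, 5, 12, 15, 20]. Setting this hierarchy beside the sampling model raises three questions. (i) What is the best accuracy attainable from $n\ll k$ independent samples? (ii) Do the full correlation functions through order $j$ determine the effective conductivity better, in the worst case, than the classical bounds do? (iii) How many voxels must be read if the observer may choose them?

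**Answers.** We fix the dimension and the conductivity range, assume the mean known up to $o(1)$, and let $k\to\infty$. Theorem 1 answers (i) with the exact constant. The limiting risk is a staircase that drops at $n=k^{1/2},k^{2/3},k^{3/4},\dots$, and its heights have a closed form. For two phases of contrast nine in equal proportions, the best error factor is $5/3$ below $k^{1/2}$ samples, and then $9/7$, $17/15$, $33/31$, and so on. Theorem 5 answers (ii) in the negative: the largest gap allowed by the moment bounds of order $j$ is approached by two media whose correlation functions agree exactly through order $j$. Theorem 6 gives the staircase for isotropic planar two-phase media. There $o(k^{2/3})$ samples do not improve on the Hashin–Shtrikman bounds.

Theorem 7 answers (iii). For a fixed small error $\varepsilon$, the number of readings lies between two powers of $\log k$, with exponents $\frac12\log_2\log(1/\varepsilon)-O(1)$ and $2\log_2\log(1/\varepsilon)+O(1)$. Thus every voxel medium can be homogenized from polylogarithmically many readings, but no single power of $\log k$ suffices for all accuracies.

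We do not determine the risk inside the windows $n\asymp k^{1-1/j}$, the isotropic staircase for $d\ge3$, or the constant between $1/2$ and $2$ in the last exponent.

**Method.** The inverse effective tensor is the integral of $1/t$ against a spectral measure. Section 3 solves the resulting moment problem, and Section 4 estimates the $j$th moment from about $k^{1-1/j}$ samples. Section 5 realizes any prescribed measure by a random laminate whose $j$-point laws depend on its first $j$ moments only. For chosen probes, Section 9 writes a moment as a product of two fields of half the degree, and recovers each field from energies at $\log k$ scales. The accessible degree doubles for each factor $(\log k)^2$ in cost. Section 10 hides the direction of a laminate by spreading it over many scales, and then iterates this construction.

**Relation to the literature.** The spectral representation and its moment bounds are due to Bergman [5], Milton [20], and Golden and Papanicolaou [12]. That laminates realize spectral measures is also classical [21], and $\rho$ is the convergence factor of the Eyre–Milton scheme [10]. What Section 5 adds is equality of the entire correlation functions. Degeneracy of the two-point function is studied in [13].

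Pairing polynomial approximation with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny [18]; see also [8, 25]. The thresholds $k^{1-1/j}$ are the collision thresholds for power sums of a discrete distribution [1]. The closest statistical precedent is the work of Kong and Valiant [17], who estimate a quadratic form in an inverse covariance matrix from sublinearly many samples through its moments. Our variance bound extends the $L^4$ argument of [23, §6] to every degree. Eigenvalues of weighted Laplacians with smooth densities are treated in [9].

Sampling methods for homogenized coefficients such as [22] assume a random medium with known dependence structure. The sublinear solver of [2] has a cost that grows with the condition number, which here is a power of $k$. The reuse of one sample per scale in Section 9 is in the spirit of the fast multipole method [14]. The simulation in Section 10 follows the strategy of composition theorems in query complexity [3, 11].

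# Part I
# The exact risk for independent samples

This part proves the staircase for general and two-phase media. Its moment problem and its lamination lemma are used again in the later parts.

## 2 Setting

Fix $d\ge2$ and $0<m<1<M$. Divide $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ into $k$ equal cubes, called voxels. Limits are taken as $k\to\infty$ through $d$th powers. Let $\mathcal F_k$ be the set of functions $f$ that are constant on voxels and satisfy
$$m\le f\le M,\qquad \Big|\int f-1\Big|\le \frac1{\log k}.$$
Let $\mathcal T_k\subset\mathcal F_k$ consist of the two-phase media, with values in $\{m,M\}$. The effective tensor is defined by
$$e^\top K_fe=\min_{\chi\in H^1(\mathbb T^d)}\int f|e+\nabla\chi|^2 .$$

We consider two experiments. In *density sampling* the data are $n$ independent points with density $f/\int f$, as in [23]. In *uniform reading* they are $n$ pairs $(X_i,f(X_i))$ with independent uniform $X_i$. The loss is the largest logarithmic error over directions,
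$$\mathsf d(A,B)=\min\{r\ge0:\ e^{-r}B\le A\le e^rB\},$$
and the risk over a class $\mathcal C$ is
$$\mathcal R_n(\mathcal C)=\inf_{\widehat K}\sup_{f\in\mathcal C}\big(\mathbb E_f\,\mathsf d(\widehat K,K_f)^2\big)^{1/2}.$$

At mean one, the Wiener bounds are $H$ and $1$, and the planar Hashin–Shtrikman bounds are $H_-$ and $H_+$, where
$$H=\frac{mM}{m+M-1},\qquad H_-=\frac{m(M+1)}{2m+M-1},\qquad H_+=\frac{M(m+1)}{m+2M-1}.$$
With $\tau(a,b)=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)=\tanh(\frac14\log\frac ba)$, put
$$\rho=\tau(m,M),\qquad \rho_1=\tau(H,1),\qquad \rho_2=\tau(H_-,H_+),$$
$$r_j=2\operatorname{artanh}(\rho_1\rho^{j-1}),\qquad r_j^{\rm iso}=2\operatorname{artanh}(\rho_2\rho^{2\lceil j/2\rceil-2}).$$
Constants $C$ may depend on $d,m,M$ and on fixed degrees and integrability exponents, but not on $k$, $n$ or $f$.

**Theorem 1** (exact risk). *Fix $j\ge1$, either experiment, and $\mathcal C_k=\mathcal F_k$ or $\mathcal T_k$.*

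*(a) If $n/k^{1-1/j}\to\infty$, then $\limsup\mathcal R_n(\mathcal C_k)\le r_j$.*

*(b) If $n/k^{1-1/(j+1)}\to0$, then $\liminf\mathcal R_n(\mathcal C_k)\ge r_j$.*

*Hence the risk converges to $r_j$ when both conditions hold. For $j\ge2$ and fixed $\varepsilon\in(r_j,r_{j-1})$, the least sample size giving risk at most $\varepsilon$ is of exact order $k^{1-1/j}$. For density sampling the same conclusions hold on $\{f\in\mathcal F_k:\int f=1\}$.*

Accepting each uniform reading with probability $f(X_i)/M$ produces independent points with density $f/\int f$. From $\lceil 2Mn/m\rceil$ readings one obtains at least $n$ such points, except with exponentially small probability. It therefore suffices to prove (a) for density sampling on $\mathcal F_k$, and (b) for uniform reading on $\mathcal T_k$.

## 3 Spectral moments and an extremal problem

Let $P$ be the orthogonal projection of $L^2(\mathbb T^d;\mathbb R^d)$ onto the fields $e+\nabla\chi$. Its Fourier symbol is $\xi\xi^\top/|\xi|^2$ for $\xi\ne0$ and $I$ at $\xi=0$, so it is bounded on $L^p$ for $1<p<\infty$. Let $\iota$ send a vector to the corresponding constant field, so that $\iota^*$ is the mean.

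The minimizing field $U=e+\nabla\chi$ satisfies $P(fU)=\iota K_fe$ and $\iota^*U=e$. On the range of $P$, the operator $PfP$ has spectrum in $[m,M]$. The spectral theorem gives a measure $\nu_f$ on $[m,M]$, with positive semidefinite matrix values and total mass $I$, such that
$$K_f^{-1}=\iota^*(PfP)^{-1}\iota=\int t^{-1}d\nu_f,\qquad \mathsf M_i(f):=\int t^id\nu_f=\iota^*f(Pf)^{i-1}\iota\quad(i\ge1). \tag{1}$$
In particular $\mathsf M_1(f)=(\int f)I$. We set $\mathsf M_0=I$.

Parametrize $[m,M]$ by $w=e^{\mathrm i\theta}$, $0\le\theta\le\pi$, through
$$t=c(1-\rho w)(1-\rho/w)=\tfrac12(M+m)-\tfrac12(M-m)\cos\theta,\qquad c=\tfrac14(\sqrt M+\sqrt m)^2. \tag{2}$$
Note that $c(1-\rho^2)=\sqrt{mM}$.

**Lemma 2.** *There is a polynomial $\sum_{i=0}^jq_it^i$ such that, uniformly over $\mathcal F_k$,*
$$(e^{-r_j}-o(1))K_f^{-1}\le\sum_{i=0}^jq_i\mathsf M_i(f)\le(e^{r_j}+o(1))K_f^{-1}.$$
*Consequently, in any experiment where $\mathsf M_1,\dots,\mathsf M_j$ can be estimated consistently, uniformly over $\mathcal F_k$, the risk is at most $r_j+o(1)$.*

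*Proof.* Put $v=(M-1)(1-m)$ and $V(w)=\sqrt{m+M-1}\,(1-t)+c\rho(w-1/w)$. Then
$$\omega(t):=\frac{V(w)V(1/w)}v=\frac{(m+M-1)(1-t)^2+(M-t)(t-m)}v .$$
This polynomial equals one at $t=0$ and $t=1$, so $\omega(t)=1+\beta t(t-1)$ for some $\beta$. The expression
$$\Pi(t)=\frac{w^{j-1}V(w)^2+w^{1-j}V(1/w)^2}{2v}$$
is a Laurent polynomial of degree at most $j+1$, invariant under $w\mapsto1/w$. It is therefore a polynomial in $t$ of degree at most $j+1$. On the unit circle $V(1/w)=\overline{V(w)}$, so $|\Pi|\le\omega$ on $[m,M]$.

The point $t=0$ corresponds to $w=\rho$, and $V(\rho^{\pm1})=\sqrt{m+M-1}\mp\sqrt{mM}$. These two numbers have product $v$ and ratio $\rho_1$. With $B=\rho_1\rho^{j-1}=\tanh(r_j/2)$ we obtain $\Pi(0)=\frac12(B+B^{-1})=\coth r_j$. Thus
$$q(t)=\frac{\cosh r_j-\Pi(t)\sinh r_j}{t}$$
is a polynomial of degree at most $j$, and on $[m,M]$
$$\big|q(t)-t^{-1}\cosh r_j\big|\le\big(t^{-1}+\beta(t-1)\big)\sinh r_j .$$
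Integration against $\nu_f$ proves the matrix inequalities, because $\int(t-1)d\nu_f=o(1)$.

For the last assertion, substitute the estimated moments in $\sum q_i\mathsf M_i$ and symmetrize. Clip the eigenvalues to $[e^{-r_j}/(2M),\,2e^{r_j}/m]$ and invert. The loss is bounded, and it is at most $r_j+o(1)$ with probability tending to one. □

For a scalar probability measure $\nu$ on $[m,M]$ and $|z|<1$ put
$$K(\nu)=\Big(\int t^{-1}d\nu\Big)^{-1},\qquad C_\nu(z)=\int\frac{1-z^2}{1-2z\cos\theta+z^2}\,d\nu=1+2\sum_{i\ge1}z^i\int\cos(i\theta)\,d\nu .$$
By (2),
$$K(\nu)=\frac{\sqrt{mM}}{C_\nu(\rho)},\qquad \int\frac{mM}{m+M-t}\,d\nu=\sqrt{mM}\,C_\nu(-\rho). \tag{3}$$
Call $\nu$ *self-dual* if $C_\nu(z)C_\nu(-z)=1$ for all $z$.

**Lemma 3.** *Among pairs $\nu,\nu'$ with mean one and equal moments through order $j$, the maximum of $|\log K(\nu)-\log K(\nu')|$ is $2r_j$. Among self-dual pairs it is $2r_j^{\rm iso}$.*

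*Proof. Schur parameters.* Call $S$ a real Schur function if it is holomorphic in the unit disc, bounded by one, and has real Taylor coefficients. By Herglotz's theorem, $C_\nu=(1+zS)/(1-zS)$ is a bijection between the measures $\nu$ and real Schur functions $S$. Mean one is equivalent to $S(0)=\gamma_0:=(M+m-2)/(M-m)\in(-1,1)$. Equality of the moments through order $j$ is equivalent to $S-S'=O(z^j)$. Self-duality is equivalent to $S$ being even.

Write $S(z)=F_0(z^p)$, with $p=1$ in the first case and $p=2$ in the second. Put $i=\lceil j/p\rceil$, $\lambda=\rho^p$ and $\mu_\gamma(x)=(x+\gamma)/(1+\gamma x)$. Schur's algorithm [24, §1.3] defines
$$F_l(w)=\mu_{\gamma_l}(wF_{l+1}(w)),\qquad\gamma_l=F_l(0).$$
Two distinct real Schur functions agree modulo $w^i$ exactly when they share parameters $\gamma_0,\dots,\gamma_{i-1}\in(-1,1)$. Every choice of these parameters and of a real Schur function $F_i$ occurs. By (3), $K(\nu)=\sqrt{mM}\,(1-x)/(1+x)$ with
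$$x=g\circ\mu_{\gamma_1}\circ\lambda\circ\cdots\circ\mu_{\gamma_{i-1}}\circ\lambda\,\big(F_i(\lambda)\big),\qquad g(y)=\rho\,\mu_{\gamma_0}(\lambda y), \tag{4}$$
where $\lambda$ also denotes multiplication by $\lambda$.

*Contraction.* We use the sharp form of Birkhoff's contraction argument [6]. Measure length in $(-1,1)$ in the coordinate $\log\frac{1+x}{1-x}$. Define the size of an interval as $\tanh(\text{length}/4)$, so that $[-a,a]$ has size $a$. The maps $\mu_\gamma$ are the translations of this coordinate.

Multiplication by $a\in(0,1)$ stretches length at $x$ by $a(1-x^2)/(1-a^2x^2)$, which is even and decreasing in $|x|$. It therefore multiplies sizes by at most $a$, with equality for centered intervals.

Substitution shows that $g(\pm1)$ correspond to $K=H,1$ if $p=1$, and to $K=H_-,H_+$ if $p=2$. So the increasing Möbius map $g$ sends $[-1,1]$ onto an interval of size $\rho_p$. It follows that $g(y)=\mu_\alpha(\rho_p\,\mu_{\alpha'}(y))$ for some $\alpha,\alpha'\in(-1,1)$.

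The image of $[-1,1]$ under the composition in (4) thus has size at most $\rho_p\lambda^{i-1}$. Equality holds for $\gamma_1=-\alpha'$ and $\gamma_2=\dots=\gamma_{i-1}=0$, and the endpoints are attained by $F_i\equiv\pm1$. The corresponding length is $4\operatorname{artanh}(\rho_p\lambda^{i-1})$. □

## 4 Moment estimation and the upper bound

Put $\bar f=f/\int f$. Split the sample into $j$ groups of size $\lfloor n/j\rfloor$, and let $\widehat f_1,\dots,\widehat f_j$ be their voxel histograms. Most entries of these histograms are zero when $n\ll k$. They are nevertheless independent and unbiased for $\bar f$, and
$$\operatorname{Var}\int\widehat f_l\,\psi\le Cn^{-1}\|\psi\|_2^2 . \tag{5}$$
For $i\le j$, the statistic $\widehat{\mathsf M}_i=\iota^*\widehat f_1P\widehat f_2\cdots P\widehat f_i\,\iota$ has mean $\mathsf M_i(\bar f)=\mathsf M_i(f)+o(1)$. For unit vectors $e,e'$, telescoping gives
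$$e^\top\big(\widehat{\mathsf M}_i-\mathsf M_i(\bar f)\big)e'=\sum_{l=1}^i\int(\widehat f_l-\bar f)\,Z_l\cdot\widehat Z_l,$$
where $Z_l=(P\bar f)^{l-1}\iota e$ and $\widehat Z_l=P\widehat f_{l+1}\cdots P\widehat f_i\,\iota e'$. By (5), the $l$th term has second moment at most $Cn^{-1}\mathbb E\|Z_l\cdot\widehat Z_l\|_2^2$.

The squared norm is a nonnegative quadratic form in each of $\widehat f_{l+1},\dots,\widehat f_i$. Let $\sigma$ be a field of independent fair signs, one per voxel. For $\psi$ constant on voxels, $\mathbb E(\int\sigma\psi)^2=k^{-1}\|\psi\|_2^2$. By (5), the field $\bar f+C\sqrt{k/n}\,\sigma$ has the same mean as a histogram and a larger covariance.

Replacing the histograms one at a time by independent copies of this field can only increase the expectation. The new fields are bounded by $C(1+k/n)^{1/2}$. Hölder's inequality and the $L^4$ bound for $P$ now give
$$\mathbb E\big|\widehat{\mathsf M}_i-\mathsf M_i(\bar f)\big|^2\le Cn^{-1}(1+k/n)^{i-1}. \tag{6}$$
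This tends to zero for all $i\le j$ when $n/k^{1-1/j}\to\infty$. Lemma 2 proves Theorem 1(a).

## 5 Laminates with matching correlation functions

For a pattern $g:[0,1]^2\to[m,M]$ put
$$\overline K(g)=\min_{u\in x_1+H_0^1}\int g|\nabla u|^2,\qquad \underline K(g)^{-1}=\min_{v\in x_2+H_0^1}\int g^{-1}|\nabla v|^2 .$$
The minimizing differences $u-x_1$ and $v-x_2$ are the *correctors* of $g$. Say that $g$ has *value $a$ within $\eta$* if $\overline K(g)\le e^\eta a$ and $\underline K(g)\ge e^{-\eta}a$. These definitions pass to other squares by scaling. Columns are indexed by $x_1$ and rows by $x_2$.

**Lemma 4.** *Divide the unit square into $R^2$ equal subsquares. Let $a,a_1,\dots,a_R\in[m,M]$, $0\le\eta\le1$ and $\Delta\ge1/R$. The pattern has value $a$ within $\eta+C\Delta$ in each of the following cases, with $C=C(m,M)$.*

*(i) Every subsquare in column $i$ has value $a_i$ within $\eta$, and all partial sums of $a_i^{-1}-a^{-1}$ are at most $R\Delta$ in absolute value.*

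*(ii) Every subsquare in row $i$ has value $a_i$ within $\eta$, and all partial sums of $a_i-a$ are at most $R\Delta$ in absolute value.*

*Proof.* In case (i), add the correctors of the subsquares to $x_2$. This gives $\underline K^{-1}\le e^\eta R^{-1}\sum a_i^{-1}\le e^\eta(a^{-1}+\Delta)$.

For $\overline K$, take the continuous function of $x_1$ that vanishes at zero and has slope $a/a_i$ in column $i$. In each subsquare of that column add $a/a_i$ times its corrector. The resulting function $u$ has energy at most $e^\eta R^{-1}\sum a^2/a_i\le e^\eta(a+C\Delta)$.

On each subsquare, $u-x_1$ has mean square gradient at most $C$. Its mean square there is at most $C\Delta^2$, by the partial-sum bound and Poincaré's inequality. Cutting $u-x_1$ off in a boundary layer of width $\Delta$ therefore restores the boundary condition at an energy cost of at most $C\Delta$.

Case (ii) is case (i) for $1/g$ with the axes exchanged. □

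**Random blocks.** Given $\nu$ and $R$, draw $t_1,\dots,t_R$ independently from $\nu$. Cut each subsquare in column $i$ into $R$ rows. Give these rows conditionally independent values in $\{m,M\}$ with mean $t_i$. The resulting pattern lives on an $R^2\times R^2$ grid and has two properties.

First, given $t_1,\dots,t_R$, the probability of prescribed values at $j$ points is a polynomial of total degree at most $j$ in the $t_i$. Hence
$$\text{the law of the pattern at any $j$ points depends only on the first $j$ moments of $\nu$.} \tag{7}$$

Second, apply Lemma 4(ii) inside every subsquare, and then Lemma 4(i) to the whole square. By Hoeffding's inequality and a union bound, all partial-sum conditions hold with $\Delta=R^{-1/3}$, with probability tending to one as $R\to\infty$, uniformly in $\nu$. On that event the pattern has value $K(\nu)$ within $CR^{-1/3}$.

A *block* is a box with sides of $R^2$ voxels in the first two directions and $R^3$ voxels in any remaining direction. It carries this pattern, constant in the remaining coordinates. Fill the torus with independent blocks, and put $f=m$ on the leftover set, whose volume is $O(k^{-1/d})$ for fixed $R$.

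**Effective conductivity of the array.** Add the first corrector of each block to $x_1$. If $d\ge3$, cut it off within $R^2$ voxels of the faces normal to the remaining directions. This test function gives
$$(K_f)_{11}\le\operatorname{avg}\overline K+C/R+o(1),$$
where the average is over blocks. Next let $v$ be $x_2$ plus the second correctors. The field $J=(\partial_2v,-\partial_1v,0,\dots,0)$ is divergence free and has mean $e_1$. For the minimizing field $U$ of mean $e_1$, we have $\int J\cdot U=1$, and Cauchy–Schwarz gives
$$(K_f)_{11}^{-1}\le\int f^{-1}|J|^2\le\operatorname{avg}\underline K^{-1}+o(1).$$
By the law of large numbers there are numbers $\epsilon_R\to0$, independent of $\nu$, such that
$$\mathbb P\big(|\log(K_f)_{11}-\log K(\nu)|\le\epsilon_R\big)\to1\qquad(k\to\infty). \tag{8}$$

**Theorem 5** (correlation functions). *For every $\epsilon>0$ one can assign to each probability measure $\nu$ on $[m,M]$ a stationary $\{m,M\}$-valued medium on $\mathbb R^d$, with finite range of dependence and the same mean as $\nu$, such that:*

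*(i) for every $j$, its $j$-point laws depend only on the first $j$ moments of $\nu$;*

*(ii) its homogenized tensor satisfies $|\log K_{11}-\log K(\nu)|\le\epsilon$.*

*In particular, two such media of mean one can have identical correlation functions through order $j$, while the ratio of their conductivities $K_{11}$ is arbitrarily close to $e^{2r_j}$.*

*Proof.* Tile $\mathbb R^d$ with independent blocks and shift the tiling uniformly. Then (i) follows from (7). The homogenized tensor of a stationary ergodic uniformly elliptic medium is the almost sure limit of the effective tensors of its periodized large cubes [7]. Hence (ii) follows from (8) for large $R$. For the last assertion use the extremal pair of Lemma 3. □

## 6 The lower bound

We use the following two-prior bound here and later. Suppose that under each of two priors $\pi_\pm$, with probability tending to one, $f$ belongs to the class and $|\log(K_f)_{11}-\vartheta_\pm|\le\epsilon$. Suppose also that the two laws of the data have total variation distance tending to zero. Then
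$$\liminf\mathcal R_n\ge\tfrac12|\vartheta_+-\vartheta_-|-\epsilon. \tag{9}$$
Indeed, conditioning the priors on these events changes the laws by $o(1)$. With $\widehat\vartheta=\log\widehat K_{11}$, the loss under $\pi_\pm$ is then at least $|\widehat\vartheta-\vartheta_\pm|-\epsilon$. Integrate $|\widehat\vartheta-\vartheta_+|+|\widehat\vartheta-\vartheta_-|\ge|\vartheta_+-\vartheta_-|$ against the common part of the two laws.

Let $\nu_\pm$ be the first extremal pair of Lemma 3, and let $\pi_\pm$ be the corresponding arrays of blocks, with $R$ fixed. Since $\nu_\pm$ have mean one, $\int f=1+O_{\mathbb P}(k^{-1/d})$. Thus $f\in\mathcal T_k$ with probability tending to one.

In uniform reading the locations do not depend on $f$. The probability that some block receives more than $j$ of them is at most
$$\binom n{j+1}\Big(\frac{C_R}k\Big)^j,$$
which tends to zero when $n/k^{1-1/(j+1)}\to0$. For every other configuration of locations, (7) and the independence of the blocks show that the readings have the same law under both priors. By (8) and (9), the limiting risk is at least $r_j-\epsilon_R$. Letting $R\to\infty$ proves Theorem 1(b).

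For exact normalization in density sampling, use phases $m'\in(m,1)$ and $M'\in(1,M)$, and divide the medium by $\int f$. The data are unchanged, and $K_f$ changes by a factor $1+o(1)$. The normalized medium takes values in $[m,M]$ for large $k$. Now let $m'\downarrow m$ and $M'\uparrow M$.

Finally, (a) for $j$ and (b) for $j-1$ give the order of the sample size. This proves Theorem 1.

# Part II
# Isotropic planar composites

## 7 Duality and the isotropic staircase

Let $d=2$. Let $\mathcal I_k$ consist of the media in $\mathcal T_k$ whose effective tensor is scalar for every choice of the two positive phase values. Every medium in $\mathcal T_k$ invariant under a quarter turn belongs to $\mathcal I_k$.

**Theorem 6.** *In either experiment, assertions (a) and (b) of Theorem 1 hold for $\mathcal I_k$ with $r_j^{\rm iso}$ in place of $r_j$. The limiting risk therefore drops only at $n=k^{2/3},k^{4/5},k^{6/7},\dots$.*

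*Proof. Upper bound.* For $f\in\mathcal I_k$ put $\chi=(M+m-2f)/(M-m)\in\{\pm1\}$. For $-1<z<1$ let
$$f_z=\frac{1-2z\chi+z^2}{1-z^2}.$$
This is a two-phase medium with the same geometry as $f$, and $f_{-z}=1/f_z$. Since $f_z$ is an affine function of $f$, (1) gives $(K_{f_z}^{-1})_{11}=C_\nu(z)$ for $\nu=(\nu_f)_{11}$. Planar duality [16], [21, Chapter 3] states that $K_{1/g}=K_g/\det K_g$. The tensors $K_{f_z}$ are scalar, so $C_\nu(z)C_\nu(-z)=1$ and $\nu$ is self-dual.

Let $\mathcal N$ be the set of self-dual measures whose mean is within $\delta_k$ of one, and whose first $j$ moments are within $\delta_k$ of the estimates $(\widehat{\mathsf M}_i)_{11}$. If $\delta_k\to0$ slowly enough, (6) shows that $\nu\in\mathcal N$ with probability tending to one, uniformly in $f$.

The self-dual measures form a weakly compact set. By compactness and Lemma 3, the oscillation of $\log K$ on $\mathcal N$ is at most $2r_j^{\rm iso}+o(1)$, uniformly in the data. Estimate $\log K(\nu)$ by the midpoint of this range, or by zero if $\mathcal N$ is empty.

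*Lower bound.* Use the self-dual extremal pair of Lemma 3. Fill one quadrant with independent blocks and extend the medium by quarter turns, with $f=m$ on the leftover set.

In a block turned once, rows and columns are exchanged. Lemma 4(i) gives its subsquares the values $mM/(m+M-t_i)$, and Lemma 4(ii) gives the block the value $\int mM/(m+M-t)\,d\nu$. By (3) and self-duality this is again $K(\nu)$, so (8) holds. The argument of Section 6 applies with orbits of four blocks in place of blocks. □

# Part III
# Chosen probes

## 8 Statement

A *probe* reads the value of $f$ in a chosen voxel. Let $\mathcal R_n^{\rm pr}(\mathcal C)$ be the minimax risk over randomized procedures that make at most $n$ probes, each of which may depend on the earlier answers. Let $N_k(\varepsilon)$ be the least $n$ for which this risk is at most $\varepsilon$.

**Theorem 7** (probe complexity). *Let $d\ge2$ and $\mathcal C_k=\mathcal F_k$ or $\mathcal T_k$, and fix an integer $D\ge1$.*

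*(a) If $n/(\log k)^{2D}\to\infty$, a nonadaptive random design gives*
$$\limsup\mathcal R_n^{\rm pr}(\mathcal C_k)\le 2\operatorname{artanh}\big(\rho_1\rho^{2^{D+1}-2}\big).$$

*(b) If $n\le(\log k)^\beta$ with a fixed $\beta<D/2$, then*
$$\liminf\mathcal R_n^{\rm pr}(\mathcal C_k)\ge2\operatorname{artanh}\big(\rho_1^{2^{D-1}}\big).$$

*Consequently, for every sufficiently small fixed $\varepsilon>0$, and with $C=C(m,M)$,*
$$\tfrac12\log_2\log\tfrac1\varepsilon-C\le\liminf_{k\to\infty}\frac{\log N_k(\varepsilon)}{\log\log k}\le\limsup_{k\to\infty}\frac{\log N_k(\varepsilon)}{\log\log k}\le2\log_2\log\tfrac1\varepsilon+C .$$

The last display follows by taking $D=\log_2\log(1/\varepsilon)+O(1)$ in (a) and in (b). Throughout this part $L=\lceil\log_2k\rceil$.

## 9 A design that doubles the degree

### 9.1 Factorization over scales

Distances on the torus are measured in the maximum norm. Let $S_h$ be convolution with the dilate at scale $h$ of a fixed smooth radial probability density supported in the unit ball. Put $h_l=2^{l-L-1}$ and
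$$\Gamma_l=P(S_{h_{l-1}}-S_{h_l})\quad(1\le l<L),\qquad \Gamma_L=PS_{h_{L-1}},\qquad P_l=\sum_{l'\le l}\Gamma_{l'} .$$
The $P_l$ are self-adjoint and uniformly bounded on each $L^p$, $1<p<\infty$, and $P_L=PS_{h_0}$.

The kernel of $\Gamma_l$ is smooth and supported within distance $h_l$ of the origin. For $l<L$ this is Newton's theorem: a radial charge of total mass zero has constant potential outside a ball containing its support. For $l=L$ it is trivial, since $h_L=1/2$. Rapid decay of the Fourier transform of the mollifier gives
$$\sum_{\xi\in\mathbb Z^d}|\widehat\Gamma_l(\xi)|\le Ch_l^{-d}. \tag{10}$$

With a formal variable $z$, define
$$A_l=\sum_{a\ge0}z^aA_l^{(a)}=(I-zP_lf)^{-1},\qquad T_l=\sum_{i\ge1}z^iT_l^{(i)}=z\Gamma_lfA_l .$$
Thus $A_l^{(a)}=(P_lf)^a$ and $A_0=I$. Since $A_{l-1}^{-1}A_l=I+T_l$,
$$(I+T_{l'+1})\cdots(I+T_l)=(I-zP_{l'}f)A_l\qquad(0\le l'\le l). \tag{11}$$
Each fixed coefficient of (11) is bounded on $L^p$, uniformly in $l'$, $l$ and $L$.

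Write $\mathbf e_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}I$. Operators act on matrix fields column by column. For $i\ge1$ let $a=\lfloor(i-1)/2\rfloor$ and $b=\lfloor i/2\rfloor$. Splitting at the middle factor gives $f(P_lf)^{i-1}=(A_l^{(a)})^*fA_l^{(b)}$, and therefore
$$T_l^{(i)}\phi=\sum_\xi\mathbf e_\xi\,\widehat\Gamma_l(\xi)\int\big(A_l^{(a)}\mathbf e_\xi\big)(y)^*\,f(y)\,\big(A_l^{(b)}\phi\big)(y)\,dy. \tag{12}$$
Equations (11) and (12) express a field of degree $J$ through fields of degree at most $\lfloor J/2\rfloor$.

### 9.2 Random evaluation of a field

**Lemma 8.** *Let $0\le J<2^D$. For every $x\in\mathbb T^d$ and $1\le l\le L$ there is a random linear functional $\widehat A^{(J)}_{x,l}$, built from at most $CL^{2D}$ nonadaptive probes, with the following properties for bounded Borel fields $\phi$.*

*(i) It is a finite combination of values of $\phi$ within distance $Jh_l$ of $x$, with matrix weights.*

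*(ii) $\mathbb E\,\widehat A^{(J)}_{x,l}\phi=(A_l^{(J)}\phi)(x)$.*

*(iii) For every $2\le p<\infty$ there is $p'\in[2,\infty)$, depending only on $p$ and $J$, such that $\|\widehat A^{(J)}_{X,l}\phi\|_{L^p(\mathbb P)}\le C\|\phi\|_{p'}$ when $X$ is uniform on the torus.*

*Proof.* We use induction on $J$. For $J=0$ take evaluation at $x$, which needs no probe. Let $J\ge1$.

*Construction.* For each scale $s\le l$, let $Q_s$ be the ball of radius $Jh_s$ about $x$ in the torus. For each degree $i\le J$, draw $L$ independent uniform points $y$ in $Q_s$. At each of them read $f(y)$, and build independent copies of $\widehat A^{(a)}_{y,s}$ and $\widehat A^{(b)}_{y,s}$, with $a,b$ as in (12). Set
$$\widehat T_s^{(i)}\phi=\sum_\xi\mathbf e_\xi\,\widehat\Gamma_s(\xi)\,\frac{|Q_s|}L\sum_y\big(\widehat A^{(a)}_{y,s}\mathbf e_\xi\big)^*f(y)\,\widehat A^{(b)}_{y,s}\phi,\qquad \widehat T_s=\sum_{i=1}^Jz^i\widehat T_s^{(i)}.$$
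Given $x$, different scales use independent randomness. Define $\widehat A^{(J)}_{x,l}\phi$ as the coefficient of $z^J$ in
$$\big((I+\widehat T_1)\cdots(I+\widehat T_l)\phi\big)(x). \tag{13}$$
No probe location depends on $f$. The largest number $\mathsf N(J)$ of probes used at degrees up to $J$ satisfies $\mathsf N(J)\le JL^2(1+2\mathsf N(\lfloor J/2\rfloor))$, which gives the stated count.

*Support and mean.* If $\widehat A^{(a)}_{y,s}\phi=\sum_\alpha c_\alpha\phi(u_\alpha)$, the sum over $\xi$ at a point $u$ equals $\sum_\alpha\Gamma_s(u-u_\alpha)c_\alpha^\top$. Thus $(\widehat T_s^{(i)}\phi)(u)$ involves only points $y$ within $(a+1)h_s$ of $u$, and values of $\phi$ within $ih_s$ of $u$. The same is true of $T_s^{(i)}$. Scales increase from left to right in (13), so (i) follows.

In a term of total degree $J$, a factor of degree $i$ at scale $s$ is evaluated only within $(J-i)h_s$ of $x$. At such points every $y$ contributing to (12) lies in $Q_s$. By the induction hypothesis, $\mathbb E\widehat T_s^{(i)}$ may therefore be replaced by $T_s^{(i)}$ in every such term. Independence of the scales and (11) prove (ii).

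*Moments.* Let $x=X$ be uniform, and put $\mathcal E_s^{(i)}=\widehat T_s^{(i)}-\mathbb E[\widehat T_s^{(i)}\mid X]$. By (10),
$$\mathcal E_s^{(i)}\phi=\sum_\xi\mathbf e_\xi\,w_s(\xi)\,\eta_s^{(i)}(\xi,\phi),\qquad w_s(\xi)=|Q_s|\widehat\Gamma_s(\xi),\qquad\sum_\xi|w_s(\xi)|\le C.$$
Given $X$, the variable $\eta_s^{(i)}(\xi,\phi)$ is an average of $L$ independent centered terms. Unconditionally each point $y$ is uniform on the torus. The Marcinkiewicz–Zygmund inequality, Hölder's inequality and (iii) at lower degree give, for every finite $p\ge2$ and some finite $p'$,
$$\|\eta_s^{(i)}(\xi,\phi)\|_{L^p(\mathbb P)}\le CL^{-1/2}\|\phi\|_{p'}, \tag{14}$$
uniformly in $\xi$ and $s$.

Expand (13) according to the scales $s_1<\dots<s_r$ at which a factor $\mathcal E$ is chosen, where $0\le r\le J$. Sum over all factors $T$ between these scales before estimating. For each choice of scales this leaves a bounded number of terms
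$$(B_0\mathcal E_{s_1}B_1\cdots\mathcal E_{s_r}B_r\phi)(X),$$
where degree indices are suppressed and each $B$ is a coefficient of a product (11). The $B$ are deterministic and uniformly bounded on every $L^p$, $1<p<\infty$. This settles $r=0$. For $r\ge1$ the term equals
$$\sum_{\xi_1,\dots,\xi_r}(B_0\mathbf e_{\xi_1})(X)\;w_{s_1}(\xi_1)\,\eta_{s_1}(\xi_1,B_1\mathbf e_{\xi_2})\cdots w_{s_r}(\xi_r)\,\eta_{s_r}(\xi_r,B_r\phi).$$
By Hölder's inequality and (14), its $L^p(\mathbb P)$ norm is at most $CL^{-r/2}\|\phi\|_{p'}$, after increasing $p'$.

Given $X$, the term depends only on the randomness at its $r$ scales, and it is centered in each of them. Burkholder's inequality gives $\|\sum_sY_s\|_p^2\le C_p\sum_s\|Y_s\|_p^2$ for martingale differences $Y_s$. Apply it successively to the sums over $s_r,\dots,s_1$. There are at most $L^r$ choices of scales, so the whole sum has norm at most $C\|\phi\|_{p'}$. This proves (iii). □

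### 9.3 The upper bound

Let $i\le2^{D+1}-1$, so that $a,b<2^D$. For uniform $X$ and conditionally independent functionals, the matrix
$$\big(\widehat A^{(a)}_{X,L}\mathbf e_0\big)^*f(X)\,\widehat A^{(b)}_{X,L}\mathbf e_0$$
has mean $\iota^*f(P_Lf)^{i-1}\iota$. By Lemma 8 it has bounded second moment and costs $O(L^{2D})$ probes. When $n/L^{2D}\to\infty$, an average of independent copies estimates this mean consistently, uniformly in $f$.

It remains to replace $P_L=PS_{h_0}$ by $P$. Let $G=f(Pf)^{i'}\iota e$ with $i'<i$ and $|e|=1$. Since $P$ commutes with translations, telescoping and the $L^4$ bound give
$$\|G(\cdot+u)-G\|_2\le C\|f(\cdot+u)-f\|_4\le C(|u|k^{1/d})^{1/4}.$$
Because $h_0\le1/k$, we have $\|(I-S_{h_0})G\|_2=o(1)$. A second telescoping shows that the mean above is $\mathsf M_i(f)+o(1)$. Lemma 2 with $j=2^{D+1}-1$ proves Theorem 7(a).

## 10 Hidden laminates and the adaptive lower bound

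The media in this section depend on $x_1,x_2$ only. For such media $(K_f)_{11}$ equals its planar value, so we work in the plane.

### 10.1 Hiding the direction of lamination

Fix an even integer $R$, a depth $N$, a step $\delta\in(0,1)$ and an initial state $s_0\in\mathbb R$. A *gadget* turns an input label $b\in\{1,2\}$ on a square into labels on $R^{2N}$ small squares.

Subdivide the square into $R^2$ children, recursively $N$ times. Give the root the state $s_0$, and give each internal node $v$ an independent fair sign $\sigma_v$. If $v$ has state $s$, its child in column $i_1$ and row $i_2$ has state
$$s+\delta\sigma_v(-1)^{i_b}.$$
Given the states, the leaves are labeled independently. A leaf of state $s$ receives label $2$ with probability $\psi(s)=(1+e^{-s})^{-1}$, and label $1$ otherwise.

Let $\mathbb P_b$ be the law of the leaf labels. Let $\mathbb P_0$ be their law when every child instead takes its own independent step $\pm\delta$.

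**Lemma 9.** *If $h$ prescribes the labels of $t$ distinct leaves, then $|\log\mathbb P_b(h)-\log\mathbb P_0(h)|\le\delta^2t^2/2$ for $b=1,2$.*

*Proof.* Let $t_v$ be the number of prescribed leaves below $v$. Let $g_v^b(s)$ be the probability of their labels when $v$ has state $s$. Both $\log\psi$ and $\log(1-\psi)$ are $1$-Lipschitz, and changing $s$ translates all states below $v$. Hence $\log g_v^0$ is $t_v$-Lipschitz.

We prove $|\log g_v^b-\log g_v^0|\le\delta^2t_v^2/2$ by induction from the leaves, where the two functions agree. At an internal node,
$$g_v^b(s)=\mathbb E_\sigma\prod_cg_c^b(s+\delta\sigma\varsigma_c),$$
where $c$ runs over the children and the $\varsigma_c$ are fixed signs. Replacing each $g_c^b$ by $g_c^0$ changes the logarithm by at most $\frac12\delta^2\sum_ct_c^2$.

Write $g_c^0(s+\delta\sigma\varsigma_c)=\alpha_ce^{\sigma u_c}$, with $|u_c|\le\delta t_c$. After the replacement, the ratio to $g_v^0(s)$ is $\cosh(\sum u_c)/\prod\cosh u_c$. Since $0\le(\log\cosh)''\le1$,
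$$|\log\cosh(u+u')-\log\cosh u-\log\cosh u'|\le|u||u'|.$$
The logarithm of the ratio is therefore at most $\sum_{c<c'}|u_c||u_{c'}|\le\frac12\delta^2(t_v^2-\sum t_c^2)$ in absolute value. Adding the two errors completes the induction. □

**Lemma 10.** *Consider independent gadgets with arbitrary fixed input labels. An adaptive randomized procedure that reads an expected number $n$ of leaf labels can be simulated exactly by one that reads an expected number at most $2\delta n$ of input labels.*

*Proof.* We may assume that no leaf is read twice. For a history $h$ of $t$ answers in one gadget, put
$$\mu(h)=e^{-\delta t}\,\mathbb P_0(h)\,\mathbf 1\{t\le1/\delta\}.$$
Lemma 9 gives $\mu(h)\le\mathbb P_b(h)$ for both labels.

Simulate each gadget with independent randomness as follows. If its input is still unread at its $t$th query, read it with probability $1-e^{-\delta}$ when $t\le1/\delta$, and with probability one when $t>1/\delta$. If the input remains unread, draw the answer from $\mathbb P_0(\cdot\mid h)$. Once the input $b$ is known, give the answer $a$ with probability proportional to $\mathbb P_b(ha)-\mu(ha)$.

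Fix a sequence of queries. By construction, the history $h$ occurs with the input unread with probability $\mu(h)$. Suppose its total probability is $\mathbb P_b(h)$. The probability that $h$ occurs and the input is known before the next answer is then
$$\mathbb P_b(h)-\sum_a\mu(ha)=\sum_a\big(\mathbb P_b(ha)-\mu(ha)\big).$$
Thus $ha$ has total probability $\mathbb P_b(ha)$. By induction the simulation is exact for every fixed sequence of queries. It is therefore exact for adaptive queries, since a transcript fixes the sequence in each gadget.

Each query causes a random reading with conditional probability at most $\delta$. Each forced reading uses more than $1/\delta$ queries in its gadget. Each kind contributes at most $\delta n$ to the expected count. □

### 10.2 Iteration

**The priors.** Take $R=2L^2$, let $N$ be the largest integer with $R^{ND}\le k^{1/(2d)}$, and put $\delta=N^{-1/2}\log L$. Then $N\asymp L/\log L$, $\delta=L^{-1/2+o(1)}$ and $\delta\sqrt N\to\infty$.

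Start from one square with label $b$ and apply a gadget. Apply independent gadgets to its leaves, and continue for $D$ stages in all. Interpret the final labels $1$ and $2$ as the conductivities $m$ and $M$.

In every gadget the empirical law of the leaf states is exactly the law of $s_0+\delta W_N$, where $W_N$ is a sum of $N$ fair signs. Use $s_0=0$ in the first $D-1$ stages. In the last stage choose $s_0$ so that
$$\mathbb E\,\psi(s_0+\delta W_N)=\varphi:=\frac{1-m}{M-m}.$$

Place the pattern on the voxel grid, with each final leaf of side $\lfloor k^{1/d}R^{-ND}\rfloor$ voxels. Put $f=m$ on the leftover set, which has volume $O(k^{-1/(2d)})$. Given all states, the final labels are independent, their average conductivity has mean one, and their number is at least a positive power of $k$. Hence $f\in\mathcal T_k$ with probability tending to one.

**Indistinguishability.** Apply Lemma 10 to the $D$ stages in turn, beginning with the last. Any procedure with $n$ probes is simulated by one that reads the top label with probability at most $(2\delta)^Dn$. The simulations for $b=1$ and $b=2$ coincide until that label is read. The two transcript laws are therefore within total variation distance
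$$(2\delta)^Dn\le L^{\beta-D/2+o(1)}\to0. \tag{15}$$

**The gap.** Define an ideal pattern with the same signs, in which a leaf receives label $2$ exactly when its state is positive. In one gadget, the expected proportion of leaves that violate this rule is $\mathbb E\,\psi(-|s_0+\delta W_N|)$. By the central limit theorem this tends to zero uniformly in $s_0$, because $\delta\sqrt N\to\infty$. So the actual medium $f$ and the ideal medium $f^\circ$ differ on a set of volume $o_{\mathbb P}(1)$. The proportion of label $2$ in an ideal gadget tends to $1/2$ in the first $D-1$ stages, and to $\varphi$ in the last.

By Meyers' theorem [19], the minimizing fields $U,U^\circ$ of mean $e_1$ are bounded in $L^p$ for some $p>2$ depending only on $m$ and $M$. The two cell equations give
$$|(K_f)_{11}-(K_{f^\circ})_{11}|=\Big|\int(f-f^\circ)\,U\cdot U^\circ\Big|\le C\,|\{f\ne f^\circ\}|^{1-2/p}=o_{\mathbb P}(1).$$

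We compute the value of the ideal pattern from the finest scale upward. At a given depth in a gadget with a given input, the value assigned to a node depends only on its state. The children of a node therefore alternate between two values, along columns if the input is $1$ and along rows if it is $2$.

Lemma 4 applies with $\Delta=C/R$. It assigns to the node the harmonic mean of these values in the first case, and their arithmetic mean in the second. The errors add, and their total over all scales is $O(ND/R)=o(1)$. Thus an ideal gadget takes the harmonic mean of the values of its leaves when its input is $1$, and their arithmetic mean when its input is $2$.

For gadgets of the last stage the two limiting values are $H$ and $1$. Each earlier stage replaces a pair $(a,a')$ by its harmonic and arithmetic means, and
$$\tau\Big(\frac{2aa'}{a+a'},\frac{a+a'}2\Big)=\tau(a,a')^2 .$$
The two top labels hence give limiting values $a_1<a_2$ with $\tau(a_1,a_2)=\rho_1^{2^{D-1}}$. Extending the two correctors of the pattern by zero, as in Section 5, shows that $(K_f)_{11}\to a_b$ in probability under the label $b$.

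By (15) and (9), the limiting risk is at least
$$\tfrac12\log(a_2/a_1)=2\operatorname{artanh}\big(\rho_1^{2^{D-1}}\big).$$
This proves Theorem 7(b). □
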